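# A cube-root accuracy law for local stabilization of an unstable reaction-diffusion PDE with input delay under fixed state and input quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately an unstable reaction-diffusion Partial Differential Equation (PDE) with boundary input delay can be regulated when the quantizers cannot zoom. The actuator takes $N\ge2$ fixed, equally spaced values and is updated with period $h$. The model is known, and zero is not an eigenvalue. For small initial conditions and small $h\ln^2N$, we construct a feedback law that reads only the sign of the state at one suitable point. At distance at least $\ell$ from the actuator, it brings the state below $\exp(-c(\ell^2\ln N/h)^{1/3})$. No controller, even with exact state measurements, can improve more than the constant $c$. The best constant tends to $(3\pi/2)^{1/3}$ as $N\to\infty$ and $h\ln^2N\to0$, for every delay. For fixed $N$, the same law attains the optimal order $h^{1/4}$ of the $L^2$ residual. We also show that, when the unstable modes are known exactly, the largest admissible period is within an absolute factor of the data-rate bound, for any number of unstable modes.

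## I. Introduction

Reaction-diffusion PDEs describe thermal processes, chemical reactors, and the spatial spread of epidemics. The devices that control such processes are often crude. A heater is on or off, a sensor reports whether a threshold is exceeded, and a health authority chooses among a few measures that take effect after a delay. Predictor feedback compensates for the delay [2], but it requires analog measurements and inputs.

Koudohode and Bekiaris-Liberis [1] combine predictor feedback with the zooming quantizers of [3] and obtain global asymptotic stability under either state or input quantization; see also [4]. Their quantizers are Lipschitz maps whose error-to-range ratio must lie below a delay-dependent bound. The zoom tends to zero, so the input does not belong to a fixed finite set. For static quantizers, input-to-state stability estimates for parabolic PDEs give a residual proportional to the quantization error [5]. Practical stabilization and optimal error feedback with fixed input levels are studied in [6], [7] for finite-dimensional plants. Data-rate theorems [8], [9] allow a decoder with arbitrary real outputs, so their sufficiency part does not apply to a fixed actuator. For two levels and $n$ unstable eigenvalues with sum $H$, a theorem of Hare and Sidorov [10] shows that an open set of states can be kept bounded if $Hh\le(\ln2)/n$. They ask whether the dependence on $n$ can be removed.

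In this paper, we determine what can be achieved with no zoom at all. Let $\varepsilon^*$ be the smallest ultimate bound on the state, at distance at least $\ell$ from the actuator, that can be achieved for all small initial conditions. For a known plant with no zero eigenvalue, we prove that

$$\ln\frac1{\varepsilon^*}\sim\left(\frac{3\pi\ell^2\ln N}{2h}\right)^{1/3}\qquad\text{as }N\to\infty,\ h\ln^2N\to0 .$$

For every $N\ge2$ and small $h\ln^2N$, the same formula holds up to absolute factors. It involves neither the delay nor the reaction coefficient, and it is attained with a single one-bit sensor. We also obtain a bound on the clock period with no dependence on $n$ other than through $H$. This answers the question in [10] for matrices with positive real spectrum. The stabilization is local and practical, and both restrictions are unavoidable with such an actuator. For fixed $N$, our upper and lower constants do not coincide.

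The design uses sigma-delta modulation, whose exponential accuracy for bandlimited signals is due to Güntürk [11]; see also [12]. The modulator and its stability criterion are classical, as is the use of Jensen's formula in noise shaping [13]. Our main step is the construction of a filter that follows the attenuation of the heat kernel, vanishes at the unstable poles, and has a coefficient sum controlled only by its Jensen integral. The lower bound adapts the harmonic-measure method of Borwein and Erdélyi [14], which also produces a cube root in trace reconstruction [15]. Probing a plant in order to observe it through a sign goes back to [16].

Section II presents the plant, the quantizers, and the feedback law. Section III proves the closed-loop estimates, and Section IV proves the matching lower bounds. Section V treats slow clocks, and Section VI concludes.

*Notation:* The $L^2$ norm is $\|\cdot\|_2$. For a function on the unit circle, $\|\cdot\|_A$ is the sum of the moduli of its Fourier coefficients. We set $\operatorname{sgn}0=1$. Positive constants $c,C$ may change from line to line, and are called absolute if they depend on no parameter.

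## II. Problem Formulation and Control Design

### A. Reaction-Diffusion PDE With Input Delay

We consider

$$u_t(t,x)=u_{xx}(t,x)+\lambda u(t,x),\tag{1}$$

$$u(t,0)=0,\qquad u(t,1)=U(t-D),\tag{2}$$

with $u(0,\cdot)=u_0\in L^2(0,1)$ and $U=0$ on $[-D,0)$. The delay $D\ge0$ and the coefficient $\lambda>\pi^2$ are known, and $\lambda\ne j^2\pi^2$ for all integers $j$.

Let $\phi_j(x)=\sqrt2\sin(j\pi x)$, $\sigma_j=\lambda-j^2\pi^2$, and $b_j=(-1)^{j+1}\sqrt2j\pi$. Let $n$ be the number of positive $\sigma_j$, and put $H=\sigma_1+\dots+\sigma_n$. The modes $c_j=\langle u,\phi_j\rangle$ satisfy

$$\dot c_j(t)=\sigma_jc_j(t)+b_jU(t-D).\tag{3}$$

For $x<1$ and $t>0$,

$$u(t,x)=\sum_jc_j(0)e^{\sigma_jt}\phi_j(x)+\int_0^tg(t-t',x)U(t'-D)\,dt'.\tag{4}$$

Here $g(t,x)=\sum_jb_j\phi_j(x)e^{\sigma_jt}$ for $t>0$, and $g=0$ for $t<0$. The kernel is analytic for $t>0$, and $\int_0^t|g|\le e^{\lambda t}$ by the maximum principle. Its Laplace transform is

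$$G(s,x)=\frac{\sinh(x\sqrt{s-\lambda})}{\sinh\sqrt{s-\lambda}}.\tag{5}$$

### B. Properties of the Quantizers

Let $N\ge2$ and $\Delta=1/(N-1)$. An input is *admissible* if

$$U(t)=q_k\in\{-1,-1+2\Delta,\dots,1\},\qquad t\in[kh,(k+1)h),\quad k\ge0.\tag{6}$$

We identify every sequence with the corresponding piecewise constant function. Let $Q$ round to a nearest level, so that $|Q(v)-v|\le\Delta$ whenever $|v|\le1+\Delta$.

Fix $\ell\in(0,1)$. The only measurements used by our controller are

$$\operatorname{sgn}u(kh,x_0),\qquad k\ge1,\tag{7}$$

where $0<x_0\le1-\ell$ and $\phi_j(x_0)\ne0$ for $j\le n$. Closed-loop solutions exist and are unique, since they are constructed one clock interval at a time.

Define $\varepsilon^*(N,h)$ as the infimum of all $\varepsilon$ with the following property. Every $u_0$ in some ball around $0$ admits an admissible input for which the solution is bounded in $L^2$ and

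$$\limsup_{t\to\infty}\ \sup_{0\le x\le1-\ell}|u(t,x)|\le\varepsilon .$$

This definition does not restrict the information used to choose the input.

### C. Feedback Law Using One-Bit Measurements

Choose a target exponent $\beta\ge0$ with $h\beta^2\le\ell^2$, and put $\nu=\tan(h\beta^2/\ell^2)$ and $p_j=\coth(\sigma_jh/2)$ for $j\le n$. For $\operatorname{Re}p>0$, define

$$\Psi(p)=\frac1\pi\int_{\mathbb R}\frac{p\,\varphi(y)}{p^2+y^2}\,dy,\qquad\varphi(y)=\max\{0,1-|y|^{-1/2}\},\tag{8}$$

$$R(p)=e^{-\beta\Psi(\nu p)}\prod_{j=1}^n\frac{p_j-p}{p_j+p}.\tag{9}$$

The filter is

$$F(z)=\frac{1-z}{R(1)}\,R\!\left(\frac{1+z}{1-z}\right)=\sum_{i\ge0}F_iz^i,\qquad|z|<1.\tag{10}$$

Its coefficients are real, $F_0=1$, and $F(e^{-\sigma_jh})=0$ for $j\le n$. We associate with it the number

$$\kappa=Hh+\frac{2\beta}{3\pi}\tan\frac{h\beta^2}{\ell^2}.\tag{11}$$

The first term is the cost per sample of the instability, and the second is the cost of the accuracy $e^{-\beta}$.

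Given a real command $r_k$, the input is generated by

$$v_k=r_k+\sum_{i=1}^kF_i\xi_{k-i},\qquad q_k=Q(v_k),\qquad\xi_k=q_k-v_k.\tag{12}$$

Hence

$$q_k-r_k=\sum_{i=0}^kF_i\xi_{k-i}.\tag{13}$$

The command is produced in cycles of length $T_h=h\lceil T/h\rceil$. Each cycle consists of a fixed probing signal followed by one of finitely many corrections, selected from the signs (7) by the rule of Lemma 3. In cycle $i\ge0$, both signals are multiplied by

$$\mu_i=\max\left\{2^{-i}\rho,\ C_1\beta e^{-\beta}/\eta_0\right\},\qquad\rho=\frac1{2K}.\tag{14}$$

The constant $C_1$ is given by Lemma 2, and $T,K,\eta_0$ by Lemma 3. The number $\mu_i$ resembles the zoom variable of [1], [3], but it is internal to the controller and changes neither quantizer.

Finally, let $C_*\ge1$ be the absolute constant of Lemma 1, and let $\kappa_N>0$ solve

$$e^{\kappa_N}\left(2+C_*\sqrt{\kappa_N}\right)=\frac{N+3}2.\tag{15}$$

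Then $\kappa_N\ge c\ln N$ for all $N\ge2$, with $c$ absolute, and $\kappa_N=\ln N-\frac12\ln\ln N+O(1)$ as $N\to\infty$.

## III. Practical Stability Under Simultaneous State and Input Quantization

**Theorem 1.** *There exist $\rho,\alpha,C,\beta_0>0$, depending only on $\lambda,D,\ell,x_0$, with the following property. Let $N\ge2$, $h>0$, and $\beta\ge\beta_0$ satisfy*

$$h\beta^2\le\ell^2,\qquad Hh+\frac{2\beta}{3\pi}\tan\frac{h\beta^2}{\ell^2}\le\kappa_N.\tag{16}$$

*Then, for $\|u_0\|_2\le\rho$, the solution of (1), (2) under the feedback law (7)–(14) satisfies*

$$\sup_{0\le x\le1-\ell}|u(t,x)|\le C\left(e^{-\alpha t}+\beta e^{-\beta}\right),\qquad t\ge1,\tag{17}$$

$$\|u(t)\|_2\le C\left(e^{-\alpha t}+\beta e^{-\beta}+h^{1/4}\right),\qquad t\ge0.\tag{18}$$

The proof rests on three lemmas. The first bounds the filter, the second bounds the effect of input quantization, and the third constructs the command from the signs.

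**Lemma 1.** *There is an absolute constant $C_*\ge1$ such that*

$$\|F\|_A\le e^\kappa\left(2+C_*\sqrt\kappa\right).\tag{19}$$

*Moreover, for every $Y\ge1$ one can write $F=(1-z)F^{(1)}+F^{(2)}$ on the unit circle, where, with $C$ absolute,*

$$\|F^{(1)}\|_A\le Ce^\kappa(1+\sqrt\kappa)\sqrt Y,\qquad\|F^{(2)}\|_A\le Ce^\kappa\sqrt{\kappa/Y}.\tag{20}$$

*Proof.* All constants in this proof are absolute. The real part of $\Psi$ is the Poisson integral of $\varphi$, so $|R|\le1$. For real $p>0$,

$$\Psi(p)\le\frac p\pi\int_{\mathbb R}\frac{\varphi(y)}{y^2}\,dy=\frac{2p}{3\pi}.$$

Since $(p_j-1)/(p_j+1)=e^{-\sigma_jh}$, this gives $R(1)\ge e^{-\kappa}$.

Integration by parts gives

$$\Psi'(p)=-\frac i\pi\int_{\mathbb R}\frac{\varphi'(y)}{p-iy}\,dy .$$

As $\varphi'\in L^2(\mathbb R)$, the function $\Psi'$ belongs to the Hardy space $H^2$ of the half-plane. Thus $\Psi$ extends continuously to the imaginary axis, where it is locally absolutely continuous with derivative in $L^2$. It is also analytic in $|p|<1$, with $\Psi(0)=0$, because $\varphi$ vanishes on $[-1,1]$. Consequently, $\int_{-Y}^Y|\Psi'(iy)|^2dy\le CY$ for all $Y>0$.

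Put $\varrho(y)=R(iy)$. Then $\varrho(0)=1$ and $|\varrho'|\le\gamma|\varrho|$, where

$$\gamma(y)=\beta\nu|\Psi'(i\nu y)|+\sum_{j=1}^n\frac{2p_j}{p_j^2+y^2}.$$

Using $p_j\ge1$ and $\sum_j2/p_j\le Hh$, we obtain

$$\int_{-Y}^Y\gamma^2\,dy\le C\kappa^2Y,\qquad\int_{\mathbb R}\gamma^2\,dy\le C(\beta^2\nu+n^2).\tag{21}$$

In particular, $|\varrho(y)-1|\le\min\{2,C\kappa|y|\}$.

For $z=e^{-i\theta}$, we have $(1+z)/(1-z)=iy$, where

$$y=-\cot\frac\theta2,\qquad\frac{dy}{d\theta}=\frac{1+y^2}2,\qquad|1-z|^2=\frac4{1+y^2}.\tag{22}$$

The functions $\chi_m(y)=\max\{0,1-|\log_2(1+|y|)-m|\}$, $m\ge0$, sum to one. Regard $\psi_m=(\varrho-1)\chi_m$ as a function of $\theta$, and put $X=2^m$. Its support has length at most $C/X$. On this support, $|1-z|\le C/X$, $dy/d\theta\le CX^2$, and $|\chi_m'|\le C/X$. By (21), with norms taken in $\theta$,

$$\|\psi_m\|_2\le CX^{-1/2}\min\{1,\kappa X\},\qquad\|\partial_\theta\psi_m\|_2\le C\kappa X^{3/2},$$

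$$\|(1-z)\psi_m\|_2\le CX^{-3/2},\qquad\|\partial_\theta((1-z)\psi_m)\|_2\le C\kappa X^{1/2}.$$

A periodic $H^1$ function $\psi$ that vanishes somewhere satisfies Carlson's inequality $\|\psi\|_A\le C\|\psi\|_2^{1/2}\|\psi'\|_2^{1/2}$. Indeed, it suffices to apply the Cauchy–Schwarz inequality to the frequencies below and above $2\pi\|\psi'\|_2/\|\psi\|_2\ge1$. Therefore

$$\|\psi_m\|_A\le C\sqrt{\kappa2^m},\qquad\|(1-z)\psi_m\|_A\le C\sqrt{\kappa2^{-m}}.$$

On the circle, $R(1)F=(1-z)+\sum_m(1-z)\psi_m$. Since $F$ is bounded and analytic, its Taylor and Fourier coefficients agree, and summation gives (19). For (20), take $F^{(1)}=(1+\sum_{2^m\le Y}\psi_m)/R(1)$. ∎

**Lemma 2.** *Suppose that $\kappa\le\kappa_N$ and $|r_k|\le1/2$ for all $k$. Then $|\xi_k|\le\Delta$ for all $k$. If also $\beta\ge1$, the solution $\tilde u$ of (1), (2) with zero initial state and input $q-r$ satisfies*

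$$\sup_{0\le x\le1-\ell}|\tilde u(t,x)|\le C_1\beta e^{-\beta},\qquad\|\tilde u(t)\|_2\le C_1h^{1/4},\qquad t\ge0,\tag{23}$$

*where $C_1$ depends only on $\lambda$ and $\ell$.*

*Proof.* If $|\xi_i|\le\Delta$ for $i<k$, then (15) and (19) give

$$|v_k|\le\tfrac12+(\|F\|_A-1)\Delta\le1+\Delta .$$

The first claim follows by induction. For (23), note that $h\le1$ and $\Delta e^\kappa(2+C_*\sqrt\kappa)\le5/2$.

*Interior estimate.* Fix $x\le1-\ell$. By (4) and (13), $\tilde u(t,x)=(f*\xi)(t-D)$, where $f=\sum_iF_i\,g(\cdot-ih,x)$. It suffices to bound $\Delta\|f\|_{L^1}$. The function

$$g^\flat(t)=g(t,x)-\sum_{j\le n}b_j\phi_j(x)e^{\sigma_jt},\qquad t\in\mathbb R,$$

is integrable and has Fourier transform $G(i\omega,x)$. Since $F(e^{-\sigma_jh})=0$ for $j\le n$, replacing $g$ by $g^\flat$ does not change $f$. Hence $f\in L^1$ and $\hat f(\omega)=F(e^{-i\omega h})G(i\omega,x)$.

The function $G$ has no imaginary poles, and $\operatorname{Re}\sqrt{i\omega-\lambda}\ge\sqrt{|\omega|/2}-\sqrt{\lambda/2}$. Thus (5) gives

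$$|G(i\omega,x)|+|\partial_\omega G(i\omega,x)|\le Ce^{-\ell\sqrt{|\omega|/2}}.$$

Put $\omega_0=2\beta^2/\ell^2$ and $y=-\cot(\omega h/2)$, so that $\nu=\tan(\omega_0h/2)$. For $0<|\omega|\le\omega_0$, convexity of the tangent yields $|\nu y|\ge\omega_0/|\omega|$, and hence

$$|\varrho(y)|=e^{-\beta\varphi(\nu y)}\le e^{-\beta+\ell\sqrt{|\omega|/2}}.$$

Let $E(\omega)=\exp(-\max\{\beta,\ell\sqrt{|\omega|/2}\})$ and $z=e^{-i\omega h}$. Using $|\varrho|\le1$ for $|\omega|>\omega_0$, we obtain

$$\Delta|\hat f|\le CE,\qquad\Delta|\hat f'|\le CE\left(1+|1-z|\,\gamma(y)\frac{dy}{d\omega}\right).$$

On each interval $[2\pi k/h,2\pi(k+1)/h]$, (21) and (22) give

$$\int\left(|1-z|\,\gamma\,\frac{dy}{d\omega}\right)^2d\omega=2h\int_{\mathbb R}\gamma^2\,dy\le C .$$

The function $\hat f$ is continuous at the endpoints of these intervals. Since $E$ is even and nonincreasing in $|\omega|$, it follows that

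$$\Delta^2\|\hat f\|_{H^1}^2\le C\int_{\mathbb R}E^2\,d\omega+C\sum_{k\ge0}E(2\pi k/h)^2\le C\beta^2e^{-2\beta}.$$

The inequality $\|f\|_{L^1}\le C\|\hat f\|_{H^1}$ proves the first bound in (23).

*Estimate in $L^2$.* Let $k_j(t)=e^{\sigma_jt}\mathbf 1_{t>0}$ for $j>n$, and $k_j(t)=-e^{\sigma_jt}\mathbf 1_{t<0}$ for $j\le n$. By the same cancellation, the modes of $\tilde u$ are

$$\tilde c_j(t)=b_j\sum_iF_i\,(k_j*\xi)(t-D-ih).$$

We have $\|k_j\|_{L^1}\le Cj^{-2}$ and $\|k_j-k_j(\cdot-h)\|_{L^1}\le2h$. Thus (19) gives $|\tilde c_j|\le C/j$. For $j^2h\le1$, (20) with $Y=1/(j^2h)$ gives

$$|\tilde c_j|\le Cj\left(h\sqrt Y+j^{-2}/\sqrt Y\right)\le C\sqrt h.$$

Therefore $\sum_j\tilde c_j^2\le C\sqrt h$. ∎

**Lemma 3.** *There exist $T\ge2D+5$ and $K,\eta_0,h_0>0$, depending only on $\lambda,D,x_0$, such that for each $h\le h_0$ there is a causal rule with the following properties.*

*(i) It maps every sequence of signs to a command $r$ on $[0,T_h)$ that is constant on clock intervals, satisfies $|r|\le K$, and vanishes on $[T_h-D,T_h)$.*

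*(ii) Let $u$ solve (1), (2) with input $r$ and $\|u_0\|_2\le1$. If the signs are $\operatorname{sgn}(u(kh,x_0)+\delta_k)$ with $|\delta_k|\le\eta_0$, then $\|u(T_h)\|_2\le1/2$.*

*Proof.* Choose $T\ge2D+5$ with $e^{\sigma_{n+1}T}\le1/8$. Put $\eta=e^{-\sigma_1(T+1)}/16$ and $J=[D+1,D+2]$, and assume $h\le1/2$. For $w\in L^2$, let $\Pi w\in\mathbb R^n$ collect its first $n$ modes, and let

$$y_w(t)=\sum_j\langle w,\phi_j\rangle e^{\sigma_jt}\phi_j(x_0).$$

There is $B$ such that $|y_w|,|\dot y_w|\le B\|w\|_2$ on $[D+\frac12,D+2]$.

*Observation.* There is $\eta_1>0$ such that

$$\|w\|_2\le2,\quad\sup_J|y_w|\le\eta_1\quad\Longrightarrow\quad|\Pi w|\le\eta.\tag{24}$$

Otherwise, a weak limit would give $w$ with $|\Pi w|\ge\eta$ and $y_w=0$ on $J$. Analyticity and uniqueness of Dirichlet series would then give $\langle w,\phi_j\rangle\phi_j(x_0)=0$ for all $j$, contrary to the choice of $x_0$.

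*Probe.* Put $\eta_0=\min\{1/2,\eta_1/8\}$. Choose an integer $m\ge8B/\eta_1$, and let $\tau_i=D+1+i/m$ for $0\le i\le m$. The functions $t\mapsto g(\tau_i-D-t,x_0)$ are linearly independent on $(0,2)$. Indeed, the $i$th vanishes for $t>1+i/m$, and by analyticity it vanishes on no interval before that time. Hence there is a continuous input $r^*$ supported in $[0,2]$ whose zero-state response $y^*$ at $x_0$ satisfies $y^*(\tau_i)=(-1)^i(B+2)$.

*Corrections.* The states reached from zero at time $T$ by continuous inputs supported in $[D+3,D+4]$ are dense in $L^2$. For if $w$ is orthogonal to them, then $\sum_j\langle w,\phi_j\rangle b_je^{\sigma_jt}$ vanishes on an interval, so $w=0$.

Let $Z$ be a finite $\eta$-net of the unit ball of $\mathbb R^n$. For each $\zeta\in Z$, choose such an input $r_\zeta$ so that $r^*+r_\zeta$ steers $\sum_{j\le n}\zeta_j\phi_j$ to a state of norm at most $1/16$ at time $T$. Let $K$ bound all these inputs.

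We apply the inputs in sampled-and-held form. As $h\to0$, the corresponding responses converge uniformly on $[0,T+1]$. For small $h$, the states above therefore have norm at most $1/8$ at time $T_h$.

*The rule.* Apply $r^*$ and record the signs on $[D+1-h,D+2]$. Select any $w$ in the unit ball that could have produced this record with perturbations bounded by $\eta_0$, or $w=0$ if there is none. Select $\zeta\in Z$ within $\eta$ of $\Pi w$, and apply $r_\zeta$. This rule satisfies (i).

For (ii), take $h$ small. The sign at the last clock instant not exceeding $\tau_i$ is $(-1)^i$. For each $i<m$, the record therefore changes sign between two clock instants $t_i$ and $t_i+h$ in $[\tau_i-h,\tau_{i+1}]$. It follows that

$$|y_{u_0}(t_i)+y^*(t_i)|\le\eta_0+o(1)\qquad\text{as }h\to0,$$

uniformly for $\|u_0\|_2\le1$. The same bound holds for $w$ at the same instants. Every point of $J$ is within $1/m+h$ of some $t_i$, so

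$$\sup_J|y_{u_0-w}|\le2\eta_0+2B/m+o(1)\le\eta_1 .$$

By (24), $|\Pi u_0-\zeta|\le2\eta$. By linearity,

$$\|u(T_h)\|_2\le\tfrac18+2\eta e^{\sigma_1T_h}+e^{\sigma_{n+1}T_h}\le\tfrac38.\qquad∎$$

*Proof of Theorem 1:* Choose $\beta_0\ge1$ such that $\ell^2/\beta_0^2\le h_0$ and $C_1\beta e^{-\beta}\le\eta_0\rho$ for $\beta\ge\beta_0$. Then $h\le h_0$, $\mu_0=\rho$, and $|r|\le K\rho=1/2$ whatever signs are received. Thus Lemma 2 applies.

Write $u=\bar u+\tilde u$, where $\bar u$ has initial state $u_0$ and input $r$. In cycle $i$, the measurement (7) is the sign of $\bar u(kh,x_0)/\mu_i$ plus a perturbation of modulus at most $C_1\beta e^{-\beta}/\mu_i\le\eta_0$. By Lemma 3(i), no command is pending at the start of a cycle. Since $\mu_i/2\le\mu_{i+1}$, Lemma 3(ii) and induction give $\|\bar u(iT_h)\|_2\le\mu_i$.

By (4), $\|\bar u(t)\|_2\le C\mu_i$ throughout cycle $i$. For $t\ge1$, the same representation gives

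$$\sup_x|\bar u(t,x)|\le C\Big(\|\bar u(t-1)\|_2+\sup_{[t-1-D,\,t]}|r|\Big)\le C\mu_i .$$

Adding (23) proves (17) and (18) with $\alpha=(\ln2)/(T+1)$. ∎

## IV. Optimality of the Accuracy

The next result applies to every admissible input, and hence to every sensor and controller.

**Theorem 2.** *Let $0<\tau<1/2$, and define*

$$\bar\kappa=\frac1{1-2\tau}\ln\frac{2(N-1)}\tau,\qquad\bar\beta=\left(\frac{3\pi\ell^2\bar\kappa}{2h}\right)^{1/3}.\tag{25}$$

*There exist $\delta,c>0$, depending only on $\lambda,\ell,\tau$, such that the following holds if $h\ln^2N\le\delta$. On each line parallel to $\phi_1$ in $L^2(0,1)$, all but countably many initial states satisfy, for every admissible input,*

$$\limsup_{t\to\infty}|u(t,1-\ell)|\ge e^{-\bar\beta},\qquad\limsup_{t\to\infty}\|u(t)\|_2\ge c\,\Delta h^{1/4}.\tag{26}$$

We first reduce the problem to one power series with bounded coefficients, and then bound how small this series can be near $z=1$.

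**Lemma 4.** *Let $[u]$ denote either $|u(1-\ell)|$ or $\|u\|_2$. Suppose that uncountably many states on a line parallel to $\phi_1$ admit an admissible input with $\limsup_t[u(t)]<\varepsilon$. Then there is a solution $w$ of (1), (2) with zero delay, initial state $a\phi_1$ for some $a\in\mathbb R$, and piecewise constant input $(d_k)$, such that*

$$|d_k|\le2,\qquad|d_0|\ge2\Delta,\qquad[w(t)]\le2\varepsilon\quad\text{for all }t\ge0.$$

*Proof.* Choose one such input for each state. Infinitely many of these solutions satisfy $[u(t)]\le\varepsilon$ for $t\ge k_*h$, with the same integer $k_*$. Two of them share their first $k_*$ input values. Their inputs cannot coincide forever, since the difference of the solutions would then be a nonzero multiple of $e^{\sigma_1t}\phi_1$. Let $k_0\ge k_*$ be the first index at which the inputs differ, and let $w(t)$ be the difference of the solutions at time $t+k_0h+D$. ∎

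**Lemma 5.** *Let $P$ be analytic in the unit disc, with $P(0)=1$ and $|P(z)|\le(N-1)/(1-|z|)$. For $\tau,\varsigma\in(0,1)$, put*

$$z(\theta)=\varsigma\,\frac{e^{i\theta}+\tau}{1+\tau},\qquad\mathcal P(\theta)=\frac{1-\tau^2}{2\pi|e^{i\theta}+\tau|^2}.$$

*Then every interval $I\subset[-\pi,\pi]$ satisfies*

$$\int_I\ln|P(z(\theta))|\,\mathcal P(\theta)\,d\theta\ge-\ln\frac{2(N-1)}\tau.\tag{27}$$

*Proof.* The function $\mathcal P$ is the Poisson kernel at $-\tau$. By subharmonicity, the integral over $[-\pi,\pi]$ is at least $\ln|P(0)|=0$. Moreover,

$$1-|z(\theta)|\ge\frac12\left(1-\frac{|e^{i\theta}+\tau|^2}{(1+\tau)^2}\right)=\frac{\tau|1-e^{i\theta}|^2}{2(1+\tau)^2}.$$

Hence $\ln|P(z(\theta))|$ is bounded above by the nonnegative function

$$W(\theta)=\ln\frac{2(N-1)(1+\tau)^2}{\tau|1-e^{i\theta}|^2}.$$

Since $\int\ln|1-e^{i\theta}|\,\mathcal P\,d\theta=\ln(1+\tau)$, we have $\int W\mathcal P\,d\theta=\ln(2(N-1)/\tau)$. This bounds the contribution of the complement of $I$. ∎

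*Proof of Theorem 2:* Limits are taken as $h\ln^2N\to0$, uniformly in $N\ge2$ and in the inputs. By (25),

$$h\bar\beta^2\to0,\qquad\ln(N/h)=o(\bar\beta).\tag{28}$$

Suppose that the first bound in (26) fails for uncountably many states on a line. Apply Lemma 4 with $\varepsilon=e^{-\bar\beta}$, and let $P(z)=\sum_k(d_k/d_0)z^k$. This function satisfies the hypotheses of Lemma 5. The Laplace transform of $w(\cdot,1-\ell)$ is

$$\frac{a\phi_1(1-\ell)}{s-\sigma_1}+G(s,1-\ell)\,\frac{1-e^{-sh}}s\,d_0P(e^{-sh}).$$

For $\operatorname{Re}s\ge\lambda+1$, both this transform and its first term have modulus at most $2\varepsilon$. In that half-plane, $\operatorname{Re}\sqrt{s-\lambda}\ge1$, so (5) gives $|G(s,1-\ell)|\ge ce^{-\ell\operatorname{Re}\sqrt{s-\lambda}}$. If also $|sh|\le1$, then $|1-e^{-sh}|\ge|sh|/4$. Therefore

$$\ln|P(e^{-sh})|\le-\bar\beta+\ell\operatorname{Re}\sqrt{s-\lambda}+\ln(CN/h).\tag{29}$$

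In Lemma 5, take $\varsigma=e^{-(\lambda+1)h}$. Write $\theta=(1+\tau)h\omega$, and let $I$ correspond to $|\omega|\le\omega_0=2\bar\beta^2/\ell^2$. By (28), $I$ shrinks to $0$. On $I$ we have $z(\theta)=e^{-sh}$, with

$$\operatorname{Re}s\ge\lambda+1,\qquad s-\lambda=-i\omega+O(1+h\omega_0^2),\qquad|sh|=o(1).$$

The inequality $|\sqrt{z_1}-\sqrt{z_2}|\le\sqrt{|z_1-z_2|}$ holds in the closed right half-plane. Together with (28), it gives $\operatorname{Re}\sqrt{s-\lambda}=\sqrt{|\omega|/2}+o(\bar\beta)$. Furthermore,

$$\mathcal P(\theta)\,d\theta=(1+o(1))\frac{(1-\tau)h}{2\pi}\,d\omega,\qquad\int_{-\omega_0}^{\omega_0}\left(\bar\beta-\ell\sqrt{|\omega|/2}\right)d\omega=\frac{4\bar\beta^3}{3\ell^2}.$$

By (25) and (29), the left side of (27) is at most $-(1-\tau-o(1))\bar\kappa$. The right side equals $-(1-2\tau)\bar\kappa$. This is a contradiction for small $\delta$.

For the second bound, apply Lemma 4 with the $L^2$ norm. The zero-state response to $d_0$ at time $h$ has modes $d_0b_j(e^{\sigma_jh}-1)/\sigma_j$. For $\lambda h\le1$ and $j^2\pi^2h\ge2$, their moduli are at least $c\Delta/j$. This response thus has norm at least $c\Delta h^{1/4}$. Its norm is also at most

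$$\|w(h)\|_2+e^{\sigma_1h}\|w(0)\|_2\le2(1+e)\varepsilon,$$

which is impossible if $\varepsilon$ is a sufficiently small multiple of $\Delta h^{1/4}$. ∎

**Corollary 1.** *There are absolute constants $c,C>0$ such that, whenever $h\ln^2N$ is below a threshold depending on $\lambda,D,\ell$,*

$$c\left(\frac{\ell^2\ln N}h\right)^{1/3}\le\ln\frac1{\varepsilon^*(N,h)}\le C\left(\frac{\ell^2\ln N}h\right)^{1/3}.$$

*For fixed $\lambda,D,\ell$, if $N\to\infty$ and $h\ln^2N\to0$, then*

$$\ln\frac1{\varepsilon^*(N,h)}=(1+o(1))\left(\frac{3\pi\ell^2\ln N}{2h}\right)^{1/3}.$$

*Both statements remain true if the controller may use only the signs (7), with a threshold that also depends on $x_0$.*

*Proof.* Any irrational $x_0\in(0,1-\ell]$ is allowed in (7). Fix $\vartheta\in(0,1)$ and set $\beta=\vartheta(3\pi\ell^2\kappa_N/(2h))^{1/3}$. As $h\ln^2N\to0$, we have $\beta\to\infty$, $h\beta^2\to0$, and $\kappa/\kappa_N\to\vartheta^3$. Theorem 1 then gives $\varepsilon^*\le C\beta e^{-\beta}$, using only signs. Theorem 2 gives $\varepsilon^*\ge e^{-\bar\beta}$.

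For the first statement, take $\vartheta=1/2$ and $\tau=1/4$. For the second, use $\kappa_N\sim\ln N$, and then let $\vartheta\to1$ and $\tau\to0$. ∎

With this choice of $\beta$, the residual in (18) is $O(h^{1/4})$. By (26), this order is optimal for fixed $N$.

## V. Extension to Slow Clocks

With $\beta=0$, the modulator can be used without any smallness assumption of the form $h\le h_0$. In this section, the controller knows the $n$ unstable modes of $u_0$.

**Theorem 3.** *Let $N\ge2$ and $D\ge0$. If $Hh\le\kappa_N$, then every $u_0$ in a ball around $0$ admits an admissible input for which the solution is bounded in $L^2$. If $Hh>\ln N$, the set of states admitting such an input has empty interior.*

Thus the supremum of the periods for which a ball can be kept bounded lies between $\kappa_N/H$ and $(\ln N)/H$. The ratio of these bounds is independent of the plant, is bounded over $N\ge2$, and tends to one as $N\to\infty$.

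*Proof.* For $|U|\le1$ and $j>n$, (3) gives $|c_j(t)|\le|c_j(0)|+|b_j/\sigma_j|$, which is square summable. Put $z_j=e^{-\sigma_jh}$. By (3), the solution is therefore bounded if and only if

$$c_j(0)=-b_je^{-\sigma_jD}\,\frac{1-z_j}{\sigma_j}\sum_{k\ge0}q_kz_j^k,\qquad j\le n.\tag{30}$$

Let $Hh\le\kappa_N$. Use (12) with $\beta=0$, $|r_k|\le1/2$, and $r_k=0$ for $k\ge n$. By Lemma 2, $\xi$ is bounded. Since $F(z_j)=0$, (13) gives

$$\sum_{k\ge0}q_kz_j^k=\sum_{k<n}r_kz_j^k.$$

The Vandermonde matrix $(z_j^k)$ is invertible, so (30) can be satisfied for all small $u_0$.

For the converse we use the volume argument of [8], [9]. Fixing $q_0,\dots,q_{k-1}$ confines the right side of (30) to a box of volume at most $Ce^{-Hhk}$. There are $N^k$ such boxes. If $Hh>\ln N$, the vectors satisfying (30) form a null set in $\mathbb R^n$. ∎

**Corollary 2.** *Let $M$ be a real $n\times n$ matrix with all eigenvalues in $(0,1)$ and $\det M\ge e^{-\kappa_2}$. If $b$ is a cyclic vector, then $\{\sum_{k\ge0}\pm M^kb\}$ contains a neighborhood of $0$.*

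*Proof.* Take $N=2$ and $\beta=0$. Let the $z_j=e^{-\sigma_jh}$ be the eigenvalues of $M$, repeated according to multiplicity, so that $\kappa=-\ln\det M$. Neither Lemma 1 nor the first claim of Lemma 2 requires them to be distinct. By the Cayley–Hamilton theorem, $F(M)=0$. Hence $\sum_kq_kM^kb=\sum_{k<n}r_kM^kb$, and the right side fills a neighborhood of $0$. ∎

The constant $e^{-\kappa_2}<1$ is independent of $n$, as requested in [10, Remark 1.2]. Matrices with negative or nonreal eigenvalues are not covered.

## VI. Conclusions and Future Work

A fixed finite-level actuator and one sign sensor suffice for local practical stabilization of the delayed reaction-diffusion PDE when the clock is fast enough. Away from the actuator, the best residual is exponentially small in the cube root of the bit rate $(\log_2N)/h$, provided that $h\ln^2N$ is small. The delay and the reaction coefficient affect the region of attraction and the required clock speed, but not the leading term of this exponent.

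For fixed $N$, and in particular for an on-off actuator, we have determined the exponent and the largest period only up to absolute factors. Their exact values remain to be found. The constants in Lemma 3 come from compactness and are not explicit. The design also uses an exact model and a filter with infinite memory, so a natural next step is to quantify the accuracy that survives model errors and a memory constraint.
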